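# The Exact Step-Size Limit of Asynchronous Dual-Free SDCA under Best-Case Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of asynchronous dual-free stochastic dual coordinate ascent (Asy-df SDCA) shrinks the step size as the delay grows. We ask what the same updates can do when the delays are as favorable as possible. For $n$ convex $L$-smooth losses and regularization $\lambda<L/n$, the method without delays can fail once $\eta\ge 2/(n\lambda+L)$. We prove that, among step sizes $\eta\le 1/(n\lambda)$, suitable delays make it converge on all such problems exactly when $\eta<\frac12(\frac1{n\lambda}+\frac1L)$. Staleness thus replaces the harmonic mean of $1/(n\lambda)$ and $1/L$ by their arithmetic mean. Large steps can also be fast. With $\kappa=L/\lambda$, one sample per worker and one constant step size, a schedule drawn in advance needs $\sqrt{n\kappa}\,\kappa^{o(1)}\log(1/\epsilon)$ updates, which is nearly optimal. We also treat non-convex losses with a convex average. For $n=1$ we prove a nearly matching lower bound across a wide range of step sizes.

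## 1 Introduction

Our subject is the regularized finite sum

$$
\min_{w\in\mathbb R^d}P(w)=\frac1n\sum_{i=1}^n\phi_i(w)+\frac\lambda2\|w\|^2, \tag{1}
$$

with $L$-smooth losses $\phi_i$ and $\kappa=L/\lambda$. Dual-free SDCA [18] solves (1) in $\tilde O(n+\kappa)$ updates if the losses are convex, and in $\tilde O(n+\kappa^2)$ updates if only their average is. Momentum or an outer loop improves these bounds to $\tilde O(n+\sqrt{n\kappa})$ [11, 12] and $\tilde O(n+n^{3/4}\sqrt\kappa)$ [1, 19]. The first of the improved bounds is optimal [21].

Huo and Huang [9] distributed dual-free SDCA over a star network. For delays at most $\Delta$ they require $\eta\le1/(2L+n\lambda+4L\Delta)$. Most other work also treats delay as a cost. It measures that cost [4], finds step sizes that do not depend on it [14, 22, 23], or makes momentum tolerate it [8]. An exception is [15], which shows that geometric delays act like momentum on the expected iterate. Closest in spirit to our question is acceleration by step-size schedules, which also leaves the update rule alone. The silver schedule [3] gives gradient descent the complexity $\kappa^{0.786\ldots}\log(1/\epsilon)$, and no predetermined step sizes have a better exponent [10, 13].

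Here we keep the step size constant and schedule the delays. The starting point is an observation in the proofs of [9]: the pseudo-dual vectors live on the workers, so they are never stale. This has three consequences, which to our knowledge are new.

- The best-case step-size limit is exactly $\frac1{2n\lambda}+\frac1{2L}$ (Theorem 1). It exceeds the limit without delays by a factor of order $\kappa/n$. Nearly the same limit holds for non-convex losses (Theorem 3).
- The unmodified updates attain both accelerated finite-sum rates up to $\kappa^{o(1)}$ (Theorems 2 and 4). For $n=1$, periodic delays give $\kappa^{1/2+o(1)}$, which beats every predetermined step-size schedule.
- For $n=1$ the rate is nearly tight at each step size from $8/L$ to $\kappa^{-o(1)}/\lambda$. The gain disappears if the pseudo-dual vector is stale too, or if reads are served in order (Theorem 5).

These results concern what the iteration is able to do. The delays are designed, and we count updates rather than wall-clock time.

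## 2 Asy-df SDCA with Scheduled Delays

Each of $K$ workers holds $n/K$ samples and their pseudo-dual vectors $\alpha_i$. Update $t=0,1,\dots$ uses a sample $i_t$ and a delay $\tau_t\in\{0,\dots,t\}$. We call $w^{t-\tau_t}$ its *read*.

**Algorithm 1** (worker holding $i=i_t$)

1. Pull $w^{t-\tau_t}$ and set $v^t=\nabla\phi_i(w^{t-\tau_t})+\alpha_i^t$.
2. Set $\alpha_i^{t+1}=\alpha_i^t-\eta\lambda n\,v^t$ and push $v^t$.

**Algorithm 2** (server)

1. Start from $w^0=\frac1{\lambda n}\sum_i\alpha_i^0$.
2. On receiving $v^t$, set $w^{t+1}=w^t-\eta v^t$.

This is the method of [9], with the factor $\beta=\eta\lambda n$ that its proofs use and the initialization of [18]. We work in the range $0<\beta\le1$, where the pseudo-dual update is an average. As in the assumptions of [9], the read times $t-\tau_t$ need not increase.

Let $w^*$ minimize $P$, and let $\alpha_i^*=-\nabla\phi_i(w^*)$. Define

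$$
x^t=w^t-w^*,\qquad y_i^t=\frac{\alpha_i^t-\alpha_i^*}{\lambda},\qquad
F_i(x)=\frac{\phi_i(w^*+x)-\phi_i(w^*)-\langle\nabla\phi_i(w^*),x\rangle}{\lambda}.
$$

Put $T_i=-\nabla F_i$ and $T=\frac1n\sum_iT_i$. These maps are $\kappa$-Lipschitz and vanish at $0$. The algorithm becomes

$$
y_{i_t}^{t+1}=(1-\beta)y_{i_t}^t+\beta\,T_{i_t}(x^{t-\tau_t}),\qquad x^t=\frac1n\sum_iy_i^t. \tag{2}
$$

We measure the error by $R_t=\max_i\|y_i^t\|\ge\|w^t-w^*\|$.

By (2), the most recent reads of a sample carry the weights $\beta,\beta(1-\beta),\beta(1-\beta)^2,\dots$. The order of the reads therefore decides how much each gradient counts. All our schedules rest on this fact.

We use two kinds of schedule. Both may depend on $n,K,L,\lambda,\eta$. Neither sees the losses, the dimension or the iterates.

- A *delay rule* has no control over the samples. It chooses $\tau_t$ from $i_0,\dots,i_t$.
- A *sweep schedule* is a sequence of pairs (worker, read time) fixed before the run. For each pair, the worker updates each of its samples once, in any order, using that read.

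## 3 Convergence Analysis

We treat convex losses, then non-convex losses, then lower bounds. The proofs are in the appendices. For $\kappa\ge16$ we write

$$
\Gamma=\exp\big(C\sqrt{\log\kappa\,\log\log\kappa}\big)=\kappa^{o(1)},
$$

where $C$ is a sufficiently large absolute constant.

### 3.1 Convex Case

**Assumption 1.** Every $\phi_i$ is convex and has an $L$-Lipschitz gradient.

For comparison, take $\phi_1(w)=Lw^2/2$, and let the other losses and their pseudo-dual vectors be zero. Without delays, each update of sample 1 multiplies $w$ by $1-\eta(n\lambda+L)$. Convergence then requires $\eta<2/(n\lambda+L)$.

**Theorem 1.** Let $L>n\lambda$ and $0<\eta\le1/(n\lambda)$, and put

$$
\eta^*=\frac1{2n\lambda}+\frac1{2L}.
$$

(a) If $\eta<\eta^*$, there is a delay rule with $R_t\to0$ for all losses satisfying Assumption 1, all $\alpha^0$, and all sample sequences that contain each index infinitely often. If the gaps between visits to each sample are bounded, the delays are bounded and the convergence is linear. For independent uniform samples, a rule that chooses $\tau_t$ before seeing $i_t$ gives almost sure convergence.

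(b) If $\eta\ge\eta^*$, there are one-dimensional losses satisfying Assumption 1 and a starting point such that $|w^t-w^*|\ge n\lambda/L$ for all $t$, whatever the samples and delays.

Part (b) also covers schedulers that know the losses. Such knowledge therefore does not raise the limit.

**Theorem 2.** Let $\kappa\ge\max\{16,K\}$ and $0<\eta\le1/(\Gamma n\lambda)$. There are an integer

$$
\Delta\le\frac{\Gamma}{\eta\lambda}\sqrt{\frac\kappa K}
$$

and a random sweep schedule with delays at most $\Delta$ such that, under Assumption 1, for all $s,t\ge0$,

$$
\mathbb E R_{s\Delta}^2\le16^{-s}R_0^2,\qquad
\mathbb E R_t^2\le e^{C\log^2\kappa}\,16^{-\lfloor t/\Delta\rfloor}R_0^2. \tag{3}
$$

For $K=1$ the delays are deterministic and periodic.

At $\eta=1/(\Gamma n\lambda)$, reducing the error by a factor $\epsilon$ takes $O(\Gamma^2n\sqrt{\kappa/K}\log(1/\epsilon))$ updates. Every update is counted, including those that repeat a read. For $K=n$ this is within $O(\Gamma^2)$ of the lower bound $\sqrt{n\kappa}\log(1/\epsilon)$ of [21].

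### 3.2 Non-Convex Case

**Assumption 2.** Every $\phi_i$ has an $L$-Lipschitz gradient, and $\frac1n\sum_i\phi_i$ is convex.

Here the guarantee of [18] needs $\eta=O(\lambda/L^2)$. With scheduled delays, $\eta=1/(2n\lambda)$ works however large $L$ is.

**Theorem 3.** Let $L>\lambda$ and $0<\eta<\frac1{2n\lambda}+\frac1{2nL}$. There is a sweep schedule with periodic delays for which $R_t\to0$ linearly under Assumption 2.

When $L>n\lambda$, Theorem 1(b) shows that this range is sharp up to a factor $1+n/\kappa$.

**Theorem 4.** Let $\kappa\ge\max\{16,\sqrt K\}$ and $0<\eta\le1/(\Gamma n\lambda)$. The conclusion of Theorem 2 holds under Assumption 2 with

$$
\Delta\le\frac{\Gamma}{\eta\lambda}\,\frac{\sqrt\kappa}{K^{1/4}}.
$$

For $K=n$ and the largest allowed step, this gives $n^{3/4}\kappa^{1/2+o(1)}\log(1/\epsilon)$ updates. That is the rate of the accelerated methods of [1, 19], up to $\kappa^{o(1)}$.

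### 3.3 Lower Bounds

**Theorem 5.** Let $n=1$ and $0<\eta\lambda<1$, and fix any sequence of delays. Let $\rho_t$ be the largest value of $|w^t|/|w^0|$ over the losses $\phi(w)=\lambda hw^2/2$ with $0\le h\le\kappa$.

(a) If $\rho_t\le\epsilon<1$, then

$$
t\ge\Big(1+\frac{\sqrt\kappa}2\max\Big\{0,\log\frac{\eta L}4\Big\}\Big)\frac{\log(1/\epsilon)}{\log\frac1{1-\eta\lambda}}.
$$

(b) Suppose that $t-\tau_t$ is nondecreasing, or that $v^t$ uses $\alpha^{t-\tau_t}$ in place of $\alpha^t$. If $\eta L\ge4$, then $\rho_t\ge1$ for all $t$. If $\eta L<4$, then $\rho_t\le1/2$ requires $t\ge\kappa/8$.

For $n=1$ and $8/L\le\eta\le1/(\Gamma\lambda)$, Theorems 2 and 5 determine the best-case complexity up to a factor $O(\Gamma)$. It is $\frac{\sqrt\kappa}{\eta\lambda}\log\frac1\epsilon$. As the step grows from its classical value, the complexity first gets worse and then gets better:

| Step size $\eta$ | $1/L$ | $8/L$ | $1/\sqrt{\lambda L}$ | $1/(\Gamma\lambda)$ | $\eta^*$ |
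|---|---|---|---|---|---|
| Updates per digit, best delays | $\Theta(\kappa)$ | $\kappa^{3/2+o(1)}$ | $\kappa^{1+o(1)}$ | $\kappa^{1/2+o(1)}$ | $\infty$ |

The second variant in (b) is ordinary delayed gradient descent on $P$. It cannot be accelerated at a constant step size, so the fresh pseudo-dual vectors of [9] are essential.

We have not determined the best rate for $1/(\Gamma n\lambda)<\eta<\eta^*$, or whether the factor $\Gamma$ is necessary.

## A Proof of Theorems 1 and 3

Let $U$ be the negative gradient of a convex $\chi$-smooth function, with $U(0)=0$. For $\theta>0$, let $J_\theta(u)$ be the unique solution $p$ of $p=u+\theta U(p)$, and put $Y_\theta=U\circ J_\theta$. The map $J_\theta$ is a proximal map, so it is nonexpansive, and $J_\theta(0)=0$. The map $Y_\theta$ is the negative gradient of the Moreau envelope, which is convex. Moreover,

$$
Y_\theta\text{ is Lipschitz with constant }\frac{\chi}{1+\theta\chi}. \tag{4}
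$$

Indeed, if $g=Y_\theta(u)-Y_\theta(u')$, cocoercivity gives $-\langle g,u-u'\rangle\ge(1/\chi+\theta)\|g\|^2$.

A *mixture* of values of $U$ is an expression

$$
\sum_{s=0}^{r-1}\beta(1-\beta)^sU(z_s)+(1-\beta)^rU(z_r),\qquad r\ge0. \tag{5}
$$

**Lemma 6.** Let $0<\beta<1$ and $(2\beta-1)\chi<1$. Let $\theta=(1-\beta)^m$ for an integer $m\ge0$, and let $\varepsilon>0$. There is a finite procedure, depending only on $\beta,\chi,m,\varepsilon$, with the following property. From inputs $u,p_0$ it produces points of the form

$$
u+\theta\cdot(\text{a mixture of values of $U$ at $p_0$ and earlier points}),
$$

and its last point is within $\varepsilon(\|u\|+\|p_0\|)$ of $J_\theta(u)$.

*Proof.* We use downward induction on $m$. For large $m$ we have $\theta\chi<1$, and we iterate the contraction $p\mapsto u+\theta U(p)$.

For the inductive step, let $\theta'=(1-\beta)\theta$ and consider

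$$
p^0=p_0,\qquad p^{s+1}=J_{\theta'}\big(u+\beta\theta U(p^s)\big).
$$

The point $p^*=J_\theta(u)$ is fixed by this iteration. By (4), each step multiplies $\|U(p^s)-U(p^*)\|$ by at most

$$
\gamma=\frac{\beta\theta\chi}{1+(1-\beta)\theta\chi}.
$$

We have $\gamma<1$ because $(2\beta-1)\theta\chi<1$. Hence $\|p^{s+1}-p^*\|\le\gamma^s\chi(\|u\|+\|p_0\|)$, and a fixed number of steps gives accuracy $\varepsilon/2$.

Now replace each evaluation of $J_{\theta'}$ by the procedure for $m+1$ with accuracy $\varepsilon'$. We are composing a fixed number of maps that vanish at the origin and have Lipschitz constants bounded in terms of $\chi$. The result therefore changes by $O(\varepsilon')(\|u\|+\|p_0\|)$, uniformly in $U$. Choose $\varepsilon'$ small enough.

Every point produced has the form $u+\theta\big(\beta U(p^s)+(1-\beta)\cdot\text{mixture}\big)$, and the bracket is again a mixture. ∎

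**Lemma 7.** Let Assumption 1 hold, with $\kappa\ge1$. Start from $q_1=\dots=q_n=p_0$. Cyclically for $i=1,\dots,n$, replace $q_i$ by the solution $p$ of

$$
p=\frac1n\sum_{j\ne i}T_j(q_j)+\frac1nT_i(p). \tag{6}
$$

After $s\ge1$ cycles, $\|q_n\|^2\le2\kappa^2\big(1+\frac1{n\kappa}\big)^{-s}\|p_0\|^2$.

*Proof.* This is cyclic dual coordinate ascent. Let $\mathcal D_i(a,b)=F_i(a)-F_i(b)-\langle\nabla F_i(b),a-b\rangle\ge0$, and put

$$
z=\frac1n\sum_iT_i(q_i),\qquad \Phi=\frac12\|z\|^2+\frac1n\sum_i\mathcal D_i(0,q_i).
$$

Initially $\Phi\le\kappa^2\|p_0\|^2$. Step (6) moves $z$ to $p$, and $z-p=(\nabla F_i(p)-\nabla F_i(q_i))/n$. Expanding shows that the step lowers $\Phi$ by exactly $\frac12\|z-p\|^2+\frac1n\mathcal D_i(p,q_i)$.

Suppose a cycle takes $\Phi$ to $\Phi^+$. At its end $z=q_n$, and each $q_i$ is a value taken by $z$ during the cycle. By Cauchy–Schwarz, $\|z-q_i\|^2\le2n(\Phi-\Phi^+)$. Since $F_i\ge0$,

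$$
\Phi^+\le\|z\|^2+\frac1n\sum_i\big(F_i(z)+\mathcal D_i(0,q_i)\big)=\frac1n\sum_i\mathcal D_i(z,q_i)\le n\kappa(\Phi-\Phi^+).
$$

Rearrange and use $\|q_n\|^2\le2\Phi^+$. ∎

**Proof of Theorem 1(a).** The condition $\eta<\eta^*$ says that $(2\beta-1)\kappa/n<1$, and it implies $\beta<1$. Equation (6) is an evaluation of $J_1$ for $U=T_i/n$ and $\chi=\kappa/n$.

Run sufficiently many cycles of Lemma 7, and solve each instance of (6) sufficiently accurately by Lemma 6. The same Lipschitz argument as in that lemma controls the errors. We obtain a fixed list of $N$ formulas, independent of the losses, which define points $p_1,\dots,p_N$ from $p_0$ with

$$
\|p_N\|\le\|p_0\|/(8\kappa).
$$

Each formula is an average of $n$ terms, one per sample. One *active* sample $i$ contributes a mixture (5) of values of $T_i$ at earlier points $z_0,\dots,z_r$. Every other sample $j$ contributes a single value $T_j(q_j)$ at an earlier point.

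We turn this list into an epoch of (2). Let $p_0$ be the iterate at the start of the epoch, and let $R$ be the error at that time. Fix a large integer $D$, and execute each formula as follows.

1. Throughout, give each sample $j\ne i$ the read $q_j$.
2. Give sample $i$ the read $z_r$ until every sample has been visited $D$ times.
3. Give the next $r$ visits to $i$ the reads $z_{r-1},\dots,z_0$.
4. Record the resulting iterate $\hat p_m$, and use it in place of $p_m$ from then on.

End the epoch by giving all samples the read $\hat p_N$ until each has been visited $D$ times.

Since (2) takes convex combinations, induction gives $\|\hat p_m\|\le\kappa^mR$. It also gives $\|y_j\|\le Z:=\kappa^{N+1}R$ throughout the epoch. When $\hat p_m$ is recorded, each $y_j$ is within $2(1-\beta)^DZ$ of its term in the formula, evaluated at the recorded points. Thus

$$
\|\hat p_m-p_m\|\le\kappa\max_{l<m}\|\hat p_l-p_l\|+2(1-\beta)^DZ.
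$$

The error at the end of the epoch is at most $\kappa\|\hat p_N\|+2(1-\beta)^DZ$. For large $D$, depending only on $n,\kappa,\beta$, this is at most $R/2$. Repeating the epoch proves $R_t\to0$.

Only iterates of the current epoch are read. Bounded gaps give bounded epoch lengths, and hence bounded delays and linear convergence.

For independent uniform samples, assign the reads as if the coming samples were in cyclic order. At the first mismatch, restart the current formula or the final stage. Then $\tau_t$ depends only on $i_0,\dots,i_{t-1}$. Each attempt succeeds with a fixed positive probability, so every epoch ends almost surely. Failed attempts read only points already recorded, so the bounds above are unchanged. ∎

**Proof of Theorem 1(b).** Let $\chi=\kappa/n$, so that $2\beta-1\ge1/\chi$. Let $\operatorname{clip}$ be the projection onto $[-1,1]$. Take for $\phi_1$ the Huber loss with

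$$
\phi_1'(w)=\lambda n\operatorname{clip}(\chi w).
$$

It is convex and $L$-smooth. Put $\alpha_1^0=\lambda n$, and for $i\ne1$ put $\phi_i=0$ and $\alpha_i^0=0$. Then $w^*=0$ and $w^0=1$. Only updates of sample 1 have an effect, and they give

$$
w^{t+1}=(1-\beta)w^t-\beta\operatorname{clip}(\chi w^{t-\tau_t}).
$$

Suppose all iterates so far have absolute value in $[1/\chi,1]$. Then the clipped term is $\pm1$ for every possible read, so $2\beta-1\le|w^{t+1}|\le1$. By induction, $|w^t|\ge1/\chi$ for all $t$. ∎

**Proof of Theorem 3.** The hypothesis says that $(2\beta-1)\kappa<1$. Apply Lemma 6 with $U=T$, $\chi=\kappa$, $m=0$ and $u=0$. This uses only the convexity of the average loss. It gives points that are mixtures of earlier values of $T$, with $\|p_N\|\le\|p_0\|/(8\kappa)$.

Let a *pass* be one sweep of every worker with a common read. Execute the mixture (5) by $D$ passes with read $z_r$, followed by passes with reads $z_{r-1},\dots,z_0$. Each $y_i$ is then within $2(1-\beta)^DZ$ of the same mixture of values of $T_i$, and averaging over $i$ gives the mixture for $T$. End the epoch with $D$ passes with read $\hat p_N$. The estimates in the proof of Theorem 1(a) now apply unchanged. ∎

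## B Proof of Theorems 2 and 4

We first show that delays can produce any convex combination of a few gradients. We then build an accelerated method that needs only such combinations. The greedy expansion in the next lemma is a device from repeated games [7, 20].

**Lemma 8.** Let $c$ be a probability vector on at most $1/\beta$ past iterates $p_j$. Suppose that $\|y_i\|\le Z$ and $\|T_i(p_j)\|\le Z$ for all $j$ and all samples $i$ of some worker. There are $D$ sweeps of that worker, with reads determined by $c$ and $\beta$, after which all its samples satisfy

$$
\Big\|y_i-\sum_jc_jT_i(p_j)\Big\|\le2(1-\beta)^DZ.
$$

*Proof.* Put $c^0=c$. Obtain $c^{s+1}$ by subtracting $\beta(1-\beta)^s$ from a largest entry of $c^s$, with index $j_s$. The entries of $c^s$ sum to $(1-\beta)^s$, and there are at most $1/\beta$ of them. So the entries stay nonnegative.

Use the reads $p_{j_{D-1}},\dots,p_{j_0}$ in this order. By (2), the new state is $(1-\beta)^Dy_i+\sum_j(c_j-c_j^D)T_i(p_j)$. ∎

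We call this operation *writing* $c$ to the worker.

### B.1 The schedule

Let $b=K/3$ under Assumption 1 and $b=\sqrt K/2$ under Assumption 2. In both cases $1/3\le b\le\kappa$. Set

$$
H=\Big\lceil\sqrt{\tfrac{\log\kappa}{\log\log\kappa}}\Big\rceil,\quad M=(\kappa/b)^{1/H},\quad a=M^{-1/2},\quad \theta_\ell=M^{\ell-H},\quad\varepsilon=\kappa^{-4H-6},
$$

$$
N=\big\lceil2\sqrt M\log\tfrac1\varepsilon\big\rceil,\quad N_0=\big\lceil4K\log\tfrac1\varepsilon\big\rceil,\quad W=1+(N+1)^H(N_0+1),\quad D=\big\lceil\tfrac1\beta\log\tfrac{4W}{\varepsilon^2}\big\rceil.
$$

From now on $J_\theta$ and $Y_\theta$ refer to $U=T$. An epoch begins by recording the current iterate $p_0$.

The procedure $\mathrm{Solve}(\ell,u)$ approximates $J_{\theta_\ell}(u)$. Its input $u=\sum_jc_jT(p_j)$ is given by nonnegative weights on recorded iterates, with total weight $1-\theta_\ell$.

**Level $0$.** Set $q_k=p_0$ for every worker $k$. To *refresh* worker $k$, write to it the weights of $u$ together with weight $\theta_0$ on $q_k$. Refresh all workers and record the iterate. Then do the following $N_0$ times:

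1. Draw $k$ uniformly and independently.
2. Set $q_k$ to the last recorded iterate.
3. Refresh worker $k$ and record the new iterate.

Return the last recorded iterate.

**Level $\ell\ge1$.** Put $h=\theta_\ell-\theta_{\ell-1}$ and $\mu_0=\nu_0=T(p_0)$. For $s=0,\dots,N$, set

$$
\begin{aligned}
g_s&=\frac{\mu_s+a\nu_s}{1+a},& p^s&=\mathrm{Solve}(\ell-1,\,u+hg_s),\\
\mu_{s+1}&=(1-a^2)g_s+a^2T(p^s),& \nu_{s+1}&=(1-a)\nu_s+aT(p^s).
\end{aligned} \tag{7}
$$

Return $p^N$.

The epoch runs $\mathrm{Solve}(H,0)$ and then writes weight $1$ on its output to every worker.

Level $0$ imitates dual-free SDCA with $\beta=1$, a relative of Finito [5]. Recursion (7) is Nesterov's method [16], applied to a dual problem. The nesting is related to Catalyst [12] and to recursive regularization [2]. Here its purpose is to keep every combination sparse.

No machine computes $\mu_s,\nu_s$ or $g_s$. They are convex combinations of $T(p_0),T(p^0),\dots,T(p^{s-1})$ with weights known in advance, and they serve only to specify the reads.

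Each write involves at most $HN+2$ iterates. Since $\log(1/\varepsilon)=O(\log^2\kappa)$ and $M\le(3\kappa)^{1/H}$, we have $HN+2\le\Gamma\le1/\beta$. So Lemma 8 applies.

### B.2 Error analysis

Condition on the state at the start of the epoch, and let $R$ be its error. Write $[X]=(\mathbb E\|X\|^2)^{1/2}$. All such quantities below are finite, because an epoch has finitely many possible sequences of worker draws.

At most $W$ iterates are recorded. Let

$$
Z=\max\Big\{R,\ \kappa\max_{p\text{ recorded}}\|p\|\Big\},\qquad\delta=2(1-\beta)^D[Z].
$$

By (2), $\|y_i\|\le Z$ throughout the epoch. By Lemma 8, each iterate recorded at level $0$ has the form

$$
u+\frac{\theta_0}K\sum_k\bar T_k(q_k)+\xi,\qquad[\xi]\le\delta, \tag{8}
$$

where $\bar T_k$ is the average of $T_i$ over the samples of worker $k$.

**Lemma 9.** Let $\sigma(u)=[u]+R+\delta/\varepsilon$. The output $p$ of any call $\mathrm{Solve}(\ell,u)$ in the epoch satisfies

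$$
[p-J_{\theta_\ell}(u)]\le\kappa^{4\ell+4}\varepsilon\,\sigma(u).
$$

Every iterate $p'$ recorded during the call satisfies $[p']\le\kappa^{4\ell+4}\sigma(u)$.

*Proof.* Write $\sigma=\sigma(u)$ and use induction on $\ell$.

*Level $0$.* Let $\theta=\theta_0=b/\kappa$ and $p^*=J_\theta(u)$. We use a potential of the type in [18]:

$$
e_k=\bar T_k(q_k)-\bar T_k(p^*),\quad z=\frac\theta K\sum_ke_k,\quad G=\frac1K\sum_k\|e_k\|^2,\quad V=\|z\|^2+\frac{4\theta^2}KG.
$$

By (8), the recorded iterate is $p^*+z+\xi$. First suppose that the step sets $q_k=p^*+z$. It then replaces $e_k$ by $f_k=\bar T_k(p^*+z)-\bar T_k(p^*)$. Let $\bar f$ and $A$ be the averages of $f_k$ and $\|f_k\|^2$ over $k$. Averaging over the new draw gives

$$
\mathbb E\|z^+\|^2\le\Big(1-\frac2K\Big)\|z\|^2+\frac{2\theta}K\langle z,\bar f\rangle+\frac{2\theta^2}{K^2}(A+G),\qquad
\mathbb EG^+=\Big(1-\frac1K\Big)G+\frac AK.
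$$

Therefore

$$
\mathbb EV^+\le\Big(1-\frac2K\Big)\|z\|^2+\Big(1-\frac1{2K}\Big)\frac{4\theta^2}KG+\frac{2\theta}K\langle z,\bar f\rangle+\frac{6\theta^2}{K^2}A.
$$

Under Assumption 1, $A\le-\kappa\langle z,\bar f\rangle$ and $\theta\kappa=K/3$, so the last two terms sum to at most $0$. Under Assumption 2, $\langle z,\bar f\rangle\le0$ and $A\le\kappa^2\|z\|^2$, so they sum to at most $\frac3{2K}\|z\|^2$. In both cases $\mathbb EV^+\le(1-\frac1{2K})V$.

Now include $\xi$. It changes one $e_k$ by at most $\kappa\|\xi\|$. Since $\sqrt V$ is a norm of $(e_1,\dots,e_K)$, it changes $\sqrt{V^+}$ by at most $\sqrt5\,b\|\xi\|/K$. Hence

$$
[\sqrt{V_{s+1}}]\le\Big(1-\frac1{4K}\Big)[\sqrt{V_s}]+\frac{\sqrt5\,b\delta}K,\qquad[\sqrt{V_0}]\le\sqrt5\,b(R+[u]).
$$

So the iterate $p'$ recorded after $s$ steps satisfies

$$
[p'-p^*]\le\sqrt5\,\kappa e^{-s/(4K)}(R+[u])+10\kappa\delta.
$$

For $s=N_0$ this is at most $10\kappa\varepsilon\sigma$. For every $s$ it gives $[p']\le11\kappa\sigma$, because $\|p^*\|\le\|u\|$. Both claims follow.

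*Level $\ell\ge1$.* Let $S(g)=Y_{\theta_{\ell-1}}(u+hg)$. This is the negative gradient of a convex function. By (4), its Lipschitz constant is at most $h/\theta_{\ell-1}=M-1$. So $g-S(g)=\nabla Q(g)$ for a $1$-strongly convex, $M$-smooth function $Q$, which we normalize by $\min Q=0$. Its minimizer is $g^*=Y_{\theta_\ell}(u)$, and

$$
J_{\theta_{\ell-1}}(u+hg^*)=J_{\theta_\ell}(u). \tag{9}
$$

Let $V_s=Q(\mu_s)+\frac12\|\nu_s-g^*\|^2$. First suppose that $T(p^s)=S(g_s)$, and write $v=\nabla Q(g_s)$. Then $\mu_{s+1}=g_s-a^2v$, so

$$
Q(\mu_{s+1})\le Q(g_s)-\frac{a^2}2\|v\|^2.
$$

Also $\nu_{s+1}=(1-a)\nu_s+ag_s-av$ and $a(\nu_s-g_s)=g_s-\mu_s$. These give

$$
\begin{aligned}
\tfrac12\|\nu_{s+1}-g^*\|^2\le{}&\tfrac{1-a}2\|\nu_s-g^*\|^2+\tfrac{a^2}2\|v\|^2+(1-a)\langle v,\mu_s-g_s\rangle\\
&+a\big(\langle v,g^*-g_s\rangle+\tfrac12\|g_s-g^*\|^2\big).
\end{aligned}
$$

The first inner product is at most $Q(\mu_s)-Q(g_s)$, and the last bracket is at most $-Q(g_s)$. Adding the two displays gives $V_{s+1}\le(1-a)V_s$.

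In general, let $r_s=T(p^s)-S(g_s)$. This error moves $\mu_{s+1}$ by $a^2r_s$ and $\nu_{s+1}$ by $ar_s$. The function $\sqrt Q$ is $\sqrt{M/2}$-Lipschitz, because $\|\nabla Q\|^2\le2MQ$. Therefore

$$
\sqrt{V_{s+1}}\le(1-a/2)\sqrt{V_s}+a\|r_s\|. \tag{10}
$$

Put $\sigma'=\max_s\sigma(u+hg_s)$ and $\varepsilon'=\kappa^{4\ell}\varepsilon\le\kappa^{-6}$. The induction hypothesis gives $[r_s]\le\kappa\varepsilon'\sigma'$. Since $M\le3\kappa$ and $\kappa\ge16$, we have $[\sqrt{V_0}]\le\sqrt M\kappa\sigma\le\kappa^2\sigma/2$. Strong convexity gives $\|g_s-g^*\|\le\sqrt{2V_s}$. So (10) yields

$$
[g_s-g^*]\le\kappa^2e^{-as/2}\sigma+3\kappa\varepsilon'\sigma'. \tag{11}
$$

Since $h\le1$ and $\|g^*\|\le\kappa\|u\|$, we obtain $\sigma'\le(1+\kappa+\kappa^2)\sigma+\sigma'/4$. Thus $\sigma'\le2\kappa^2\sigma$. With the induction hypothesis, this proves the bound on recorded iterates.

By (9), (11) and nonexpansiveness, the output satisfies

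$$
[p^N-J_{\theta_\ell}(u)]\le\varepsilon'\sigma'+[g_N-g^*]\le(3\kappa^2+6\kappa^3)\varepsilon'\sigma\le\kappa^4\varepsilon'\sigma.\qquad∎
$$

**Proof of Theorems 2 and 4.** Apply Lemma 9 to $\mathrm{Solve}(H,0)$. Bounding the maximum in $Z$ by a sum gives

$$
[Z]\le R+W\kappa^{4H+5}(R+\delta/\varepsilon)\le\frac W\varepsilon(R+\delta/\varepsilon).
$$

Since $(1-\beta)^D\le\varepsilon^2/(4W)$, it follows that $\delta\le(\varepsilon R+\delta)/2$. Hence $\delta\le\varepsilon R$ and $[Z]\le2WR/\varepsilon$.

As $J_1(0)=0$, the output satisfies $[p]\le2R/\kappa^2$. The error $R^+$ after the final writes therefore satisfies

$$
[R^+]\le\kappa[p]+\delta\le R/4.
$$

Independent repetition of the epoch gives the first bound in (3). The second follows from $R_t\le Z$ and $\log(W/\varepsilon)=O(\log^2\kappa)$, where we use $K\le\kappa^2$.

All reads come from the current epoch. The delays are thus at most its length, which is

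$$
\Delta=\frac nKD\big((N+1)^H(K+N_0)+K\big).
$$

Here $D=O(\beta^{-1}\log^2\kappa)$, $N_0=O(K\log^2\kappa)$, and

$$
(N+1)^H\le\sqrt{\kappa/b}\,\big(4\log\tfrac1\varepsilon\big)^H=\sqrt{\kappa/b}\;e^{O(\sqrt{\log\kappa\log\log\kappa})}.
$$

Substituting $n/\beta=1/(\eta\lambda)$ and the two values of $b$ gives the stated bounds on $\Delta$. For $K=1$ there are no random choices. ∎

## C Proof of Theorem 5

We use two extremal properties of Chebyshev polynomials [17]. Let $p$ be a real polynomial of degree $m$ with leading coefficient $c$.

- On any interval of length $l$, $\max|p|\ge|c|(l/4)^m$.
- $|p(-1)|\le\cosh\big(m\operatorname{arcosh}(1+2/\kappa)\big)\max_{[0,\kappa]}|p|\le e^{2m/\sqrt\kappa}\max_{[0,\kappa]}|p|$.

**(a)** By (2), $w^t=p_t(h)w^0$, where

$$
p_0=1,\qquad p_{t+1}=(1-\beta)p_t-\beta h\,p_{t-\tau_t}.
$$

By induction, $p_t(-1)=1$, and the coefficient of $(-h)^j$ in $p_t$ is either zero or at least $\beta^j(1-\beta)^t$. Let $m=\deg p_t$. Since $\beta\kappa=\eta L$, the two properties give

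$$
\epsilon\ge(1-\beta)^t(\eta L/4)^m,\qquad m\ge\frac{\sqrt\kappa}2\log\frac1\epsilon.
$$

Together these prove (a) when $\eta L\ge4$. When $\eta L<4$, use $\epsilon\ge p_t(0)=(1-\beta)^t$.

**(b)** We show that in both variants

$$
\rho_t\ge(\eta L/4)^{\deg p_t}\qquad\text{and}\qquad\rho_t\ge1-\beta t. \tag{12}
$$

The first inequality proves the claim for $\eta L\ge4$. The second proves it for $\eta L<4$, since then $\beta<4/\kappa$.

Suppose the read times are nondecreasing. The degrees are nondecreasing, and induction gives $\deg p_{t+1}=1+\deg p_{t-\tau_t}$. In the variable $-h$, the leading coefficient of $p_{t+1}$ is then at least $\beta$ times that of $p_{t-\tau_t}$. So the leading coefficient of $p_t$ is at least $\beta^{\deg p_t}$, which gives the first inequality in (12). The second follows from $p_t(0)=(1-\beta)^t$.

Suppose instead that $\alpha$ is stale too. The recursion becomes

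$$
p_{t+1}=p_t-z\,p_{t-\tau_t},\qquad z=\beta(1+h).
$$

Thus $p_t$ is a nonzero polynomial in $z$ with integer coefficients, and $z$ ranges over an interval of length $\eta L$. Its leading coefficient has absolute value at least $1$, which gives the first inequality in (12). This is the classical obstruction for integer polynomials [6]. At $h=0$, induction gives $1-\beta t\le p_t\le1$ for $t\le1/\beta$. For larger $t$ the second inequality is trivial. ∎
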